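# State Memory Limits the Reasoning Depth of Local Diffusion Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous diffusion language models solve more puzzles when the sampler discards its state and re-noises its own prediction. Ancestral sampling, which is exact for the true posterior, stops improving after a few steps. We prove that this gap can be as large as possible, even when the denoiser minimizes the training loss within its class. We study spherical Brownian diffusion with denoisers that read a bounded window of positions. On permutation state tracking, with orthonormal codewords and any fixed window radius $w\ge2$, the cross-entropy minimizer has two opposite behaviors. Under the ancestral bridge, its accuracy at distant positions tends to chance, uniformly over budgets, noise grids and temperatures in $[0,1]$. Under memoryless refinement, it returns all $L$ tokens correctly with probability tending to one after $L^3$ steps. Two general results accompany this separation. For every windowed network, the distance that information travels is bounded by an effective number of readings. At a fixed final noise level, that number stays bounded along the ancestral bridge as the budget grows. Conversely, with equidistant codewords and a local coverage condition, any fixed positive restart size lets the cross-entropy minimizer evaluate any bounded-fan-in circuit of size $L$ and depth $D$ in $O(D+\log L)$ low-noise calls.

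## 1 Introduction

A diffusion language model calls one network many times, so it is tempting to count each call as a step of reasoning. Experiments suggest that this count depends on the sampler.

Miele and Bogunovic (2026) isolate the effect in Spherical Brownian Diffusion (SBD). Their Heat bridge has a restart size $\Delta$ that changes how much of the state survives a step, without changing the network or the token rule. On hard Sudoku, raising the budget from 16 to 180 calls moves the ancestral bridge ($\Delta=0$) from 58.8% to 59.5%. It moves memoryless refinement ($\Delta=\infty$) from 65.1% to 78.0%. Drozdova et al. (2026) report a similar gap under Gaussian noise.

Miele and Bogunovic suggest a heuristic: steps of size $h_k$ amount to about $\sum_k(1-e^{-h_k})$ readings of the posterior, and this sum saturates on fine ancestral grids. Two questions remain. Does such a count constrain a nonlinear network with discontinuous token selection? And why should extra readings help a network that was trained only to denoise correct solutions?

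The exact posterior cannot answer either question. When a puzzle has one solution, that posterior is a point mass and every sampler succeeds. We therefore limit what the network can do in one call, by giving each position a bounded window, and otherwise let training be perfect.

**Results.** In this model, state memory alone can make the difference between guessing and solving the task. Ancestral sampling forms locally consistent regions that freeze and block information from the prompt. Fresh noise keeps the boundaries between such regions moving until the correct region covers the sequence.

**Contributions.**
**(1)** We prove a **separation between chance and exact recovery** for one cross-entropy minimizer, on state tracking with bidirectional windows and orthonormal codewords (Theorem 1).
**(2)** We prove a **light cone** for every windowed network and every restart schedule, with no smoothness or accuracy assumption. At a fixed final noise level, its radius is at most proportional to the heuristic sum (Theorem 2).
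**(3)** We show that **denoising training yields serial computation** under any fixed $\Delta>0$, for equidistant codewords and circuits whose local patterns are covered by the training data (Theorem 3). On a chain, this matches the light cone up to logarithmic factors.

## 2 Background

**Notation.** The vocabulary $\mathcal V$ has $V\ge2$ tokens with codewords $e_v\in\mathbb S^{d-1}$, where $d\ge3$. Superscripts index the $L$ positions. We write $\theta(z,e)$ for geodesic distance. Let $K_\tau(z\mid e)$ be the density of standard spherical Brownian motion at time $\tau$, relative to the uniform probability measure. Noise level $r$ corresponds to time $\tau(r)=2r/(d-1)$.

### 2.1 Heat restart samplers

Fix a grid $r_0>\dots>r_B>0$ and put $\tau_k=\tau(r_k)$. The sampler starts from independent uniform states $Z_0^\ell$. At call $k<B$, it draws tokens $X_k^\ell$ independently, with probabilities proportional to $q^\ell(\cdot\mid Z_k,r_k)^{1/T}$. The case $T=0$ is argmax, with ties broken at random.

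Each state then receives forward noise of size $\Delta_k$, giving a point $y$ at time $\tau_k'=\tau(r_k+\Delta_k)$. The next state is drawn from the bridge density

$$
z\longmapsto \frac{K_{\tau_{k+1}}(z\mid e_v)\,K_{\tau_k'-\tau_{k+1}}(y\mid z)}{K_{\tau_k'}(y\mid e_v)},\qquad v=X_k^\ell. \tag{1}
$$

The output $X_B$ is the argmax of one final call. The *ancestral* sampler has $\Delta_k=0$. The *memoryless* sampler has $\Delta_k=\infty$, meaning $Z_{k+1}^\ell\sim K_{\tau_{k+1}}(\cdot\mid e_v)$. At $T=0$, it is the q-argmax sampler of SBD.

### 2.2 Windowed denoisers

Position $\ell$ reads the noise level, the states in a window $W_\ell\ni\ell$, and a part $\pi_\ell$ of the prompt. Let $\mu_\ell(\cdot\mid\pi_\ell)$ be the training law of the clean tokens in $W_\ell$. Among all functions of these inputs, population cross-entropy is minimized by the conditional law

$$
q^\ell(v\mid z,r)\;\propto\sum_{a\in\mathcal V^{W_\ell}:\,a^\ell=v}\mu_\ell(a\mid\pi_\ell)\prod_{j\in W_\ell}K_{\tau(r)}(z^j\mid e_{a^j}). \tag{2}
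$$

We call (2) the *trained denoiser*. Since the heat kernel is positive, it is the only minimizer that is continuous in $z$. Its behavior on the sampler's own mistakes is therefore fixed by the training loss.

## 3 State Memory Separates Chance from Exact Recovery

### 3.1 Setup

In *state tracking*, the prompt contains a token $x^0$ and permutations $g_1,\dots,g_L$ of $\mathcal V$, all independent and uniform. The solution is

$$
x^\ell=g_\ell(x^{\ell-1}),\qquad 1\le\ell\le L.
$$

This is a standard test of sequential computation (Liu et al., 2023). Like Sudoku, it has local constraints, a unique solution, and clues whose consequences must be propagated.

Position $\ell$ reads the states and permutations with indices in $W_\ell=[\ell-w,\ell+w]\cap[1,L]$. It also reads $x^0$ when $\ell\le w$. We write $N=2w+1$.

Say that the token $g_j\cdots g_1(c)$ at position $j$ has *color* $c$, and let $e_{j,c}$ be its codeword. The solution has color $x^0$ everywhere. For $\ell\le w$, the trained denoiser is a point mass on that color. For $\ell>w$, the $V$ constant colorings of the window are equally likely, so (2) becomes

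$$
q^\ell(c\mid z,r)\propto e^{S_\ell(c)},\qquad S_\ell(c)=\sum_{j\in W_\ell}\log K_{\tau(r)}(z^j\mid e_{j,c}). \tag{3}
$$

The denoiser takes a noisy plurality vote. It has no preference for the side on which the clue lies.

### 3.2 The separation

**Theorem 1 (Memory separation).** *Fix $d$, $V$, a radius $w\ge2$ and orthonormal codewords. Use the trained denoiser for state tracking, with any $T\in[0,1]$.*

*(a) There are numbers $\epsilon_\ell\to0$, depending only on $d,V,w$, such that the ancestral sampler satisfies*

$$
\Pr(X_B^\ell=x^\ell)\le \frac1V+\epsilon_\ell
$$

*for every $L\ge\ell$, every budget $B$ and every grid.*

*(b) Fix $r_0$. Take the log-uniform grid with $B=L^3$ steps ending at $r_B=(d-1)/(6N\log L)$. For all large $L$ and every prompt, the memoryless sampler satisfies*

$$
\Pr(X_B^\ell=x^\ell\text{ for all }\ell)\ge1-L^{-1/20}.
$$

Part (a) includes the grid of part (b), so the two samplers may differ only in $\Delta$. It also includes arbitrarily fine grids that end arbitrarily close to zero noise.

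The proof of (a) has two stages. At moderate noise, Theorem 2 below keeps the clue from traveling far. At low noise, a block that happens to agree on one color is stable whatever its neighbors do, and it screens everything beyond it (Appendix D). For (b), we compare the length of the correct prefix with a random walk that has negligible backward drift (Appendix E).

> **Takeaway.** The ancestral plateau can occur with perfect optimization, unlimited data and negligible discretization error. In this task, lowering the temperature does not remove it, while discarding the state does.

## 4 Which Sampler Calls Add Computational Depth?

### 4.1 A light cone measured in readings

Let $C_d$ be the constant of Lemma 1, which depends only on $d$. Define the *number of readings*

$$
\Gamma=\sum_{k<B}\eta_k,\qquad \eta_k=\min\Big\{1,\;C_d\Big(\frac1{r_{k+1}}-\frac1{r_k+\Delta_k}\Big)\Big\}, \tag{4}
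$$

with $\eta_k=1$ when $\Delta_k=\infty$. Memoryless sampling has $\Gamma=B$. For ancestral sampling, telescoping gives $\Gamma\le C_d/r_B$ at every budget. In general, with $h_k=r_k+\Delta_k-r_{k+1}$,

$$
\Gamma\le2\max\{1,C_d/r_B^2\}\,R,\qquad R=\sum_{k<B}(1-e^{-h_k}). \tag{5}
$$

Here $R$ is the heuristic sum of Miele and Bogunovic, extended to restarts.

For a set $\mathcal S$ of positions, let $\operatorname{dist}(\ell,\mathcal S)$ be the least $j$ for which there is a chain $\ell=\ell_0,\dots,\ell_j\in\mathcal S$ with $\ell_{i+1}\in W_{\ell_i}$.

**Theorem 2 (Light cone).** *Use any codebook, grid and restart sizes, and windows of at most $N$ positions. Let $U$ be a finite-valued variable independent of the sampler's randomness. At each call, let the token at $\ell$ be any measurable function of the states in $W_\ell$, of fresh private randomness, and, only if $\ell\in\mathcal S$, of $U$. Then every set $A$ of positions satisfies*

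$$
I\big(U;Z_0^A,\dots,Z_B^A\big)\le H(U)\,e^{2N\Gamma}\sum_{\ell\in A}2^{-\operatorname{dist}(\ell,\mathcal S)}.
$$

A selected token reaches other positions only through a noisy state. For the purpose of bounding information, step $k$ acts like a channel that reveals the token with probability $\eta_k$ (Appendix C).

For state tracking, condition on the permutations and take $U=x^0$ and $A=W_\ell$. By Pinsker's inequality, *every* network with the inputs of Section 3.1 satisfies, for $\ell>w$,

$$
\Pr(X_B^\ell=x^\ell)\le\frac1V+\sqrt{2N\log V}\;e^{N\Gamma}\,2^{-\ell/(2w)}. \tag{6}
$$

At a fixed window and final noise level, no training objective can make the reach of the ancestral sampler grow without bound in the budget.

### 4.2 Restarted samplers evaluate circuits

We next show that trained denoisers can use their readings at a linear rate. Suppose the positions form a directed acyclic graph, and that all training and test solutions satisfy

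$$
x^\ell=F_\ell\big(\pi_\ell,x^{\mathrm{pa}(\ell)}\big)
$$

for some functions $F_\ell$. The *gate* $G_\ell=\{\ell\}\cup\mathrm{pa}(\ell)$ lies in $W_\ell$ and has at most $N$ positions. Directed paths contain at most $D$ positions.

A test prompt is *$\mu_0$-covered* if the following holds for each $\ell$. Under $\mu_\ell(\cdot\mid\pi_\ell)$, given any possible values on $W_\ell\setminus G_\ell$, the correct values on $G_\ell$ have probability at least $\mu_0>0$. When $W_\ell=G_\ell$, this asks only that each correct gate pattern be seen in training. The full prompt may be new.

**Theorem 3 (Circuit evaluation).** *Let all pairs of codewords be at the same angle $\theta_0\in(0,\pi)$. Use the trained denoiser, any $T\in[0,1]$ and a fixed restart size $\Delta\in(0,\infty]$. There is $c>0$, depending only on $d,V,\theta_0,N,\mu_0,\Delta$, with the following property. For $\varepsilon\in(0,1)$, put*

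$$
B_*=\Big\lceil 8NV\Big(D\log(2N)+\log\frac{2L}\varepsilon\Big)\Big\rceil.
$$

*If $B\ge B_*$ and the last $B_*$ calls use levels $r\le c/\log(2LB_*/\varepsilon)$, then every $\mu_0$-covered prompt is solved exactly with probability at least $1-\varepsilon$.*

At a violated gate, the denoiser may be unable to tell whether the output or an input is wrong. It then blames the weakest observation. Each restart repeats this comparison with nearly fresh noise, so a wrong output with correct inputs is repaired with constant probability per call (Appendix F).

**The count is nearly sharp.** Consider state tracking with $W_\ell=\{\ell-1,\ell\}$ and $\pi_\ell=g_\ell$, where position 1 reads $x^0$. Every prompt is $1/V$-covered. With $r_B$ of order $1/\log L$, Theorem 3 solves the task with $R=O(L)$. By Theorem 2 and (5), every network with these windows needs $R=\Omega(L/\log^2L)$ at that final level, under any restart schedule. The ancestral sampler on the same grid has a constant advantage over chance only on the first $O(\log L)$ positions.

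> **Takeaway.** For windowed networks, the number of readings bounds computational depth. A fixed positive restart makes that number proportional to the budget, and on covered circuits ordinary denoising training is enough to use it.

## 5 Related Work

The bridge, the restart family and the reading heuristic are due to Miele and Bogunovic (2026). Drozdova et al. (2026) attribute the Gaussian version of the gap to states rarely seen in training, and reduce it by training on the model's own predictions. Xu et al. (2023) prove error contraction for restart sampling, and Zhou et al. (2026) give a one-step KL bound for remasking with an imperfect denoiser. These are upper bounds in terms of a given model error. Theorem 1 derives the error from the training objective and adds a lower bound over all ancestral schedules.

Liu (2025) and Jiang et al. (2025) obtain serial computation in diffusion models from specially constructed networks. The networks in our positive results are cross-entropy minimizers. Optimal local denoisers were studied by Kamb and Ganguli (2025) for images, and Bhatt et al. (2026) examine locality for random constraint problems. Light-cone arguments for local denoising appear in Zhang et al. (2026) and in arXiv:2612.09773, which bounds the number of rounds of a local sampler. Theorem 2 remains informative as the number of rounds tends to infinity.

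Its proof adapts information percolation (Evans and Schulman, 1999; Polyanskiy and Wu, 2017) to positions that retain their own history. Lacker et al. (2024) use a related growing-set bound for interacting diffusions. The random-walk picture of interfaces in noisy majority dynamics is classical (Gray, 1987).

## 6 Conclusion

For spherical Brownian diffusion with windowed denoisers, we draw three conclusions. (i) On state tracking, memory alone can move a trained denoiser from exact recovery to chance. (ii) At a fixed final noise level, ancestral sampling has bounded reach however fine the grid. (iii) Restarts let a trained denoiser evaluate covered circuits in a number of calls linear in their depth, plus a logarithmic term. A sampler that is exact for the true posterior can therefore be a poor choice for the best posterior that a limited network can represent.

## A Limitations

Bounded windows are our model of limited computation per call. The lower bounds do not apply to full attention, and their constants do not predict Sudoku accuracies. They also exclude deterministic ODE sampling, self-conditioning and confidence gating, which pass information without the noise in (1). Theorem 1(a) gives no rate for $\epsilon_\ell$, although (6) gives an exponential rate at fixed $r_B$. The exponent 3 in Theorem 1(b) is not optimized. The constant $c$ in Theorem 3 is not claimed to be uniform as $\Delta\to0$.

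## B Heat-kernel estimates

We use four published facts.

**(H1)** $K_\tau(z\mid e)$ is smooth, positive and strictly decreasing in $\theta=\theta(z,e)$ (Cheeger and Yau, 1981). Hence $\nabla\log K_\tau(z\mid e)=a\,(e-\langle z,e\rangle z)$ with $a\ge0$. On $\tau\ge\tau_*>0$, the spectral expansion shows that the kernel is uniformly continuous and bounded above and away from zero.

**(H2)** For $\tau\le1$, up to constant factors depending on $d$ (Nowak et al., 2019),

$$
K_\tau\asymp(\tau+\pi-\theta)^{-(d-2)/2}\,\tau^{-(d-1)/2}\,e^{-\theta^2/(2\tau)}.
$$

In particular, $\tau\log K_\tau=-\theta^2/2+o(1)$ uniformly as $\tau\to0$.

**(H3)** $|\nabla\log K_\tau|\le C_0/\tau$, with $C_0=C_0(d)$. This follows from Hsu (1999) for $\tau\le1$ and from the spectral gap for $\tau\ge1$.

**(H4)** The density (1) is the law at time $\tau_k'-\tau_{k+1}$ of Brownian motion started at $y$, with drift $\nabla\log K_{\tau_k'-t}(\cdot\mid e_v)$ at time $t$ (Hsu, 2002, Chapter 5).

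We also use a consequence of Girsanov's theorem. If two adapted drifts differ in norm by at most $b(t)$, the likelihood ratio of their path laws has second moment at most $\exp\int b(t)^2\,dt$.

Write $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for squared Hellinger distance.

**Lemma 1 (One-step contraction).** *Let $C_d=6(d-1)C_0^2$. Fix a step $k$ and the current state of one position. Let $P_v$ be the law of its next state when token $v$ is selected. Then $\mathsf h^2(P_u,P_v)\le\eta_k$, and for all token laws $\alpha,\alpha'$,*

$$
D_{\mathrm{KL}}(\alpha P\,\Vert\,\alpha'P)\le\eta_k\,D_{\mathrm{KL}}(\alpha\Vert\alpha').
$$

*Proof.* Both claims are immediate if $\eta_k=1$. Otherwise, the forward noise does not depend on the token, so (H3), (H4) and Girsanov give

$$
\chi^2(P_u\Vert P_v)\le\exp\Big(4C_0^2\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k'}\Big)\Big)-1=e^{\eta_k/3}-1\le\frac{\eta_k}2.
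$$

This bounds $\mathsf h^2$. Next, $\alpha-\alpha'$ equals $\mathrm{TV}(\alpha,\alpha')$ times a difference of two probability vectors. Joint convexity of $(x,y)\mapsto x^2/y$ gives

$$
\chi^2(\alpha P\Vert\alpha'P)\le\mathrm{TV}(\alpha,\alpha')^2\max_{u,u',v}\int\frac{(P_u-P_{u'})^2}{P_v}\le2\eta_k\,\mathrm{TV}(\alpha,\alpha')^2.
$$

Conclude with $D_{\mathrm{KL}}\le\chi^2$ and Pinsker's inequality. ∎

## C Information percolation for restart samplers

*Proof of Theorem 2.* Add a node $*$ whose state is always $U$, and add it to $W_\ell$ for $\ell\in\mathcal S$. For $E\subseteq A\setminus\{*\}$, define

$$
J_k(A,E)=I\big(U;Z_{\le k}^A,Z_{k+1}^E\big),\qquad I_k(A)=I\big(U;Z^A_{\le k}\big).
$$

Fix $\ell\in E$ and put $\mathcal H=(Z_{\le k}^A,Z_{k+1}^{E\setminus\ell})$. Given $\mathcal H$, $U$ and $X_k^\ell$, the law of $Z_{k+1}^\ell$ depends only on $Z_k^\ell$ and $X_k^\ell$. The state $Z_k^\ell$ is part of $\mathcal H$. Apply Lemma 1 to the laws of $X_k^\ell$ given $(\mathcal H,U)$ and given $\mathcal H$, and average:

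$$
I(U;Z_{k+1}^\ell\mid\mathcal H)\le\eta_k\,I(U;X_k^\ell\mid\mathcal H)\le\eta_k\,I(U;Z_{\le k}^{W_\ell}\mid\mathcal H).
$$

The second inequality holds because the private randomness of $X_k^\ell$ is independent of $(U,\mathcal H,Z_{\le k})$. By the chain rule,

$$
J_k(A,E)\le(1-\eta_k)\,J_k(A,E\setminus\ell)+\eta_k\,J_k(A\cup W_\ell,E\setminus\ell).
$$

Start from $E=A\setminus\{*\}$ and remove its elements one at a time. This gives $I_{k+1}(A)\le\mathbb E\,I_k(A')$, where $A'$ is obtained by marking each position of $A$ independently with probability $\eta_k$ and adding the windows of the marked positions.

Iterate from $k=B-1$ down to $0$. The initial states are independent of $U$, so $I_0(A)=H(U)\mathbf 1\{*\in A\}$. Thus $I_B(A)$ is at most $H(U)$ times the probability that the growing set reaches $*$.

Reaching $*$ requires a chain $\ell_0\in A,\ell_1,\dots,\ell_j\in\mathcal S$ whose members are marked at strictly decreasing steps. A given chain is marked in this way with probability at most $\Gamma^{j+1}/(j+1)!$. At most $N^j$ such chains start at $\ell_0$. With $m=\operatorname{dist}(\ell_0,\mathcal S)$, the contribution of $\ell_0$ is therefore at most

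$$
\sum_{i\ge m}\frac{(N\Gamma)^i}{i!}\le2^{-m}e^{2N\Gamma}.
$$

Summing over $\ell_0\in A$ proves the theorem. ∎

## D Frozen blocks under the ancestral bridge

Fix the permutations and one color, called $1$. Constants may depend on $d,V,w$, but not on the permutations, the grid, $T$ or $L$.

A *block* is an interval of $3w+1$ positions inside $(w,L-w]$. Its *core* is its middle $w+1$ positions. It is *$\varepsilon$-aligned* if $\theta(z^j,e_{j,1})\le\varepsilon$ throughout the block, where $\varepsilon<\pi/4$. The *clamped* sampler always selects color $1$ on the core and is otherwise unchanged.

### D.1 Aligned blocks are stable

**Lemma 2.** *For every $\delta>0$ there are $\tau_*,\varepsilon>0$ with the following property. Start at an index $k_0$ with $\tau_{k_0}\le2\tau_*$, from any state in which a given block is $\varepsilon$-aligned. Then the laws of $(Z_{k_0},\dots,Z_B)$ under the ancestral and clamped samplers are within $\delta$ in total variation.*

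*Proof.* Write $z_v=\langle z,e_v\rangle$ and $\psi(z)=\sum_v\min(z_v,0)^2$. Orthonormality gives $\psi\le1$. Define

$$
\Phi=\sum_{j\in\text{core}}\big(1-\langle z^j,e_{j,1}\rangle\big)+\sum_{j\in\text{block}\setminus\text{core}}\psi(z^j).
$$

Alignment gives $\Phi\le(3w+1)\varepsilon^2$. Put $t_k=\tau_k-\tau_{k+1}$, so that $\sum_{k\ge k_0}t_k\le2\tau_*$.

*Small $\Phi$ determines the vote.* The window of a core position $i$ consists of the whole core and $w$ other block positions. For a color $c\ne1$, consider

$$
\sum_{j\in W_i}\big(\theta(z^j,e_{j,c})^2-\theta(z^j,e_{j,1})^2\big).
$$

When $\Phi=0$, each core term equals $\pi^2/4$. Every other term is at least $-\pi^2/4$, since $\psi(z^j)=0$ implies $\theta(z^j,e_{j,1})\le\pi/2$. The sum is then at least $\pi^2/4>2$. By compactness, it is at least $2$ on $\{\Phi\le\zeta\}$ for some $\zeta>0$.

For small $\tau_*$, (H2) now gives $S_i(1)-S_i(c)\ge1/(2\tau_k)$ on this set. Position $i$ therefore selects a color other than $1$ with probability at most $Ve^{-1/(2\tau_k)}$.

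*The clamped sampler keeps $\Phi$ small.* By (H1), the drift toward $e_u$ is $b=a(e_u-z_uz)$ with $a\ge0$. On the core it does not increase $1-\langle z,e_{j,1}\rangle$. Elsewhere, for every token $u$,

$$
b\cdot\nabla\psi=2a\big(\min(z_u,0)-z_u\psi\big)\le0.
$$

Indeed, the bracket is $-z_u\psi$ if $z_u\ge0$ and $z_u(1-\psi)$ otherwise. The function $\Phi$ has a Lipschitz gradient. Itô's formula, applied after mollification, gives $\mathbb E[\Phi(Z_{k+1})\mid Z_k]\le\Phi(Z_k)+Ct_k$. By optional stopping and Markov's inequality,

$$
\Pr\nolimits_{\text{clamped}}\Big(\max_{k\ge k_0}\Phi(Z_k)>\zeta\Big)\le\frac{(3w+1)\varepsilon^2+2C\tau_*}\zeta. \tag{7}
$$

*Clamping has little effect.* Consider a third sampler that clamps only at calls where $\Phi\le\zeta$. Its distance from the clamped sampler is at most the right side of (7).

To compare it with the ancestral sampler, note that $\eta_k\le Ct_k/\tau_k^2$. This follows from (4) when $\tau_{k+1}\ge\tau_k/2$. Otherwise $t_k/\tau_k^2\ge1/(2\tau_k)\ge1$ for small $\tau_*$. Positions move independently given the current state. Convexity of $\mathsf h^2$ and Lemma 1 thus bound the squared Hellinger distance between the two transition kernels, at every state, by

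$$
(w+1)Ve^{-1/(2\tau_k)}\,\eta_k\le C't_k.
$$

Integrating one step at a time, the affinity $1-\mathsf h^2$ of the two path laws is at least $\prod_k(1-C't_k)\ge1-2C'\tau_*$. Their total variation distance is at most $2\sqrt{C'\tau_*}$. Taking $\tau_*$ and $\varepsilon$ small completes the proof. ∎

### D.2 Aligned blocks appear on every grid

**Lemma 3.** *Fix $\tau_*,\varepsilon$, and let $k_0$ be the first index with $\tau_{k_0}\le2\tau_*$. A given block is $\varepsilon$-aligned at $k_0$ with probability at least $c_*=c_*(\tau_*,\varepsilon)>0$. This holds for arbitrary token rules outside the block.*

*Proof.* Let $\mathcal E_k$ be the event that all $5w+1$ positions within distance $w$ of the block are within $\varepsilon$ of their color-$1$ codewords at index $k$.

Suppose $\tau_k\ge\tau_*$. Removing the drift of these positions up to index $k$ is a change of measure with second moment at most $\exp((5w+1)C_0^2/\tau_*)$. Under the new measure, their states are independent and uniform. Cauchy–Schwarz then gives $\Pr(\mathcal E_k)\ge c(\tau_*,\varepsilon)>0$. Such a bound also holds at $k=0$. This settles the cases $\tau_{k_0}\ge\tau_*$ and $k_0=0$.

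Otherwise $\tau_{k_0}<\tau_*$ and $\tau_{k_0-1}>2\tau_*$. On $\mathcal E_{k_0-1}$, (H1) makes color $1$ the mode of (3) at each block position. All of them select it with probability at least $V^{-(3w+1)}$. The step lasts at least $\tau_*$, so by (H1) the density (1) is at least $c(\tau_*)K_{\tau_{k_0}}(z\mid e_{j,1})$. The $\varepsilon$-ball has $K_\tau$-mass bounded below uniformly in $\tau\le\tau_*$. ∎

### D.3 From frozen blocks to chance accuracy

*Proof of Theorem 1(a).* Fix $\delta>0$ and take $\tau_*,\varepsilon$ from Lemma 2. If $\tau_B>2\tau_*$, then $\Gamma\le C/\tau_*$ and (6) applies. Otherwise let $k_0$ be as in Lemma 3. The steps before $k_0$ contribute at most $1+C/\tau_*$ readings.

Fix an integer $M$. For large $\ell$, place $M$ evenly spaced blocks in $(\ell/2,\ell-w)$. Halfway between consecutive blocks, place a *cut* of $2w$ positions. All $o(1)$ terms below are as $\ell\to\infty$, uniformly in the grid, $T$ and $L$.

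Consider the modified network whose cut positions output a fixed token. Splitting each cut in the middle divides the sequence into intervals that evolve independently given the prompt. Each interval contains one block. By Lemma 3, no block is aligned at $k_0$ with probability at most $(1-c_*)^M$.

Now let a fair coin, read only at the cuts, choose between the original and modified networks. By Theorem 2, the block states at $k_0$ carry $o(1)$ information about the coin. Their laws under the two networks are therefore within $o(1)$ in total variation. Hence the original sampler has an aligned block with probability at least $1-(1-c_*)^M-o(1)$.

Clamp the first aligned block from index $k_0$ onward. By Lemma 2, this changes the output law by at most $\delta$. In the clamped sampler, the core and all positions to its right evolve autonomously, because no window on the right reaches past the core. None of these positions reads $x^0$. Thus, on the event that an aligned block exists, the output at $\ell$ is a randomized function of $Z_{k_0}^A$ alone, where $A=(\ell/2,L]$.

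A second application of Theorem 2 gives

$$
I(x^0;Z_{k_0}^A)\le(\log V)\,e^{2N(1+C/\tau_*)}\sum_{j>\ell/2}2^{1-j/w}=o(1).
$$

By Pinsker's inequality, any randomized function of $Z_{k_0}^A$ equals $x^\ell$ with probability at most $1/V+o(1)$. Altogether,

$$
\Pr(X_B^\ell=x^\ell)\le\frac1V+\delta+(1-c_*)^M+o(1).
$$

Let $\ell\to\infty$, then $M\to\infty$, then $\delta\to0$. ∎

## E Interface motion under memoryless refinement

Put $\theta_0=\pi/2$. For a call at time $\tau$, define

$$
\beta=\frac{\theta_0^2}{8N\tau}.
$$

All $o(1)$ terms are as $\tau\to0$. We condition on the colors chosen at the previous call, so the current states are independent Heat draws around their codewords.

Position $i>w$ selects the color that maximizes $S_i(c)+T\gamma_{i,c}$, where the $\gamma_{i,c}$ are independent Gumbel variables. At $T=0$ they break ties. Say that $a$ *beats* $c$ at $i$ if it ranks higher. Since $T\le1$,

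$$
\Pr(a\text{ beats }c\text{ at }i\mid Z)\le e^{\lambda(S_i(a)-S_i(c))}\qquad\text{for all }\lambda\in[0,1]. \tag{8}
$$

### E.1 The cost of overturning a vote

**Lemma 4.** *Suppose color $c$ occupies $m\ge1$ more positions of $W_i$ than color $a$, and $u$ positions have neither color. Then*

$$
\Pr(a\text{ beats }c\text{ at }i)\le\exp\Big(-(1-o(1))\,\beta\,\frac{Nm^2}{N+3u}\Big).
$$

*In a full window with $w+1$ positions of color $c$ and $w$ of color $a$, this probability is a number $p=e^{-(1+o(1))\beta}$ that does not depend on the two colors or their arrangement.*

*Proof.* Let $\rho_j$ be the distance from $Z^j$ to the codeword it was drawn around. By the triangle inequality, $\theta(Z^j,e_{j,a})^2-\theta(Z^j,e_{j,c})^2$ is at least

- $\theta_0^2-2\theta_0\rho_j$ if $j$ has color $c$;
- $-\theta_0^2-2\theta_0\rho_j$ if $j$ has color $a$;
- $-4\theta_0\rho_j$ otherwise.

Set $\omega_j=1$ in the first two cases and $\omega_j=2$ in the third. By (H2),

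$$
S_i(a)-S_i(c)\le\frac1\tau\Big(-\frac{m\theta_0^2}2+\theta_0\sum_j\omega_j\rho_j+o(1)\Big).
$$

Also by (H2), $\mathbb E\,e^{b\rho_j/\tau}\le e^{(b^2/2+o(1))/\tau}$ for each fixed $b$. Since $\sum_j\omega_j^2\le N+3u$, the upper bound follows from (8) with $\lambda=m/(2(N+3u))$.

Permutations of the codewords extend to isometries, so $p$ is well defined. For its lower bound, fix $\rho$ slightly larger than $\theta_0/(2N)$. Move each color-$c$ state a distance $\rho$ toward $e_{j,a}$, and each color-$a$ state a distance $\rho$ directly away from $e_{j,c}$. The differences of squared distances then sum to $\theta_0^2-2N\theta_0\rho<0$. By (H2), $S_i(a)>S_i(c)$ on a fixed small neighborhood of this configuration when $\tau$ is small. On that neighborhood, $a$ beats $c$ with probability at least $1/2$. Shrinking the neighborhood, (H2) gives $\liminf\tau\log p\ge-N\rho^2/2$. Let $\rho\downarrow\theta_0/(2N)$. ∎

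Since $N\ge5$, the factor $Nm^2/(N+3u)$ is at least $5m^2/(5+3u)$. The probability in Lemma 4 is therefore at most

$$
e^{-(9-o(1))\beta}\ \text{ if }m\ge3+u,\qquad\quad e^{-(5/2-o(1))\beta}\ \text{ if }m\ge\max(2,1+u). \tag{9}
$$

### E.2 The correct prefix

Let $f\ge w$ be the length of the longest correct prefix at the previous call. An *accident* is an error at the current call at a position $i<f$, or at position $L$ when $f=L$.

**Lemma 5.** *An accident has probability at most $LVe^{-(9-o(1))\beta}$. There is $\nu=e^{-(5/2-o(1))\beta}$ such that, whenever $f<L$,*

$$
\Pr(f\text{ is wrong})\le p+\nu,\qquad\Pr(f\text{ and }f+1\text{ are both correct})\ge p-\nu.
$$

*Proof.* Positions $i\le w$ never err. For $w<i<f$, the window contains at least $w+2$ correct positions and at most $w-1$ others. Hence $m\ge3+u$ against every wrong color. For $i=f=L$, we have $m=w+1\ge3$ and $u=0$. The first claim follows from (9).

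At position $f>w$, the same count gives $m\ge1+u$. The case $m=1$ requires positions $f+1,\dots,f+w$ to share one wrong color, which then beats $x^0$ with probability $p$. All other colors fall under the second bound in (9). This proves the first inequality. For the second, we distinguish two cases.

*Case 1: positions $f+1,\dots,f+w+1$ exist and share a wrong color $a$.* At $f+1$, the color $x^0$ beats $a$ with probability $p$. By (9), outside an event of probability $e^{-(5/2-o(1))\beta}$, no third color beats $a$ at $f+1$ or beats $x^0$ at $f$.

If $f>w$, we must also exclude the event that $x^0$ beats $a$ at $f+1$ while $a$ beats $x^0$ at $f$. These two comparisons are independent given the states. Apply (8) to both with $\lambda=1/2$. The shared positions cancel, leaving only $f-w$ and $f+w+1$. For distinct codewords $e,e'$, the probability is thus at most

$$
\Big(\int\sqrt{K_\tau(z\mid e)K_\tau(z\mid e')}\,dz\Big)^2\le e^{-(2N-o(1))\beta}.
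$$

Here we used (H2) and $\theta(z,e)^2+\theta(z,e')^2\ge\theta_0^2/2$.

*Case 2: otherwise.* In $W_{f+1}$, the correct color has at least $w$ positions and each wrong color has at most $w$. At most one wrong color ties with it, because $2w>w+1$. By symmetry, the correct color beats a tied color with probability $1/2$. By Lemma 4, it beats all the others with probability $1-o(1)$. Position $f$ errs with probability $o(1)$. Both positions are therefore correct with probability at least $1/2-o(1)\ge p$. ∎

### E.3 From the prefix to exact recovery

*Proof of Theorem 1(b).* At the last call, $\beta=(3\pi^2/32)\log L<0.926\log L$. Consider the calls with $\beta\ge0.7\log L$. They form a final segment of the grid with at least $cL^3/\log\log L$ calls. For large $L$, each of them satisfies

$$
p\ge L^{-0.93},\qquad \nu\le\frac p{4L},\qquad\Pr(\text{accident}\mid\text{past})\le L^{-5}.
$$

The middle bound holds because $\nu/p\le L^{-1.05+o(1)}$.

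On this segment, let $Y$ equal the length of the correct prefix until that length reaches $L$ or an accident occurs. From then on, set $Y=L$. The process $Y$ decreases by at most one per call. While $Y<L$, Lemma 5 gives

$$
\mathbb E[Y_{\text{next}}^2-Y^2\mid\text{past}]\ge(p-\nu)(2Y+1)-(p+\nu)(2Y-1)=2p-4Y\nu\ge L^{-0.93}.
$$

Since $Y^2\le L^2$, optional stopping shows that $Y$ reaches $L$ after at most $L^{2.93}$ calls in expectation, with the time truncated at the end of the segment. By Markov's inequality, it fails to do so with probability $O(L^{-0.07}\log\log L)$.

An accident occurs somewhere in the segment with probability at most $L^{-2}$. Outside these two events, the sequence becomes correct and remains correct through the final call. The total failure probability is below $L^{-1/20}$ for large $L$. ∎

## F Gate repair and circuit evaluation

**Lemma 6.** *In the setting of Theorem 3, there are $c_1,C_1>0$ such that the following holds at any call $k\ge1$ with $\tau=\tau_k\le c_1$. Condition on the past through call $k-1$, and suppose that all parents of $\ell$ were correct at that call.*

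*(i) If $\ell$ was correct, it becomes wrong with probability at most $C_1e^{-c_1/\tau}$.*

*(ii) In every case, $\ell$ is correct at call $k$ with probability at least $p_0=1/(4NV)$.*

*Proof.* A position without parents has a point-mass posterior, so assume that $\ell$ has a parent. For $j\in G_\ell$ with previous token $y$, define the gaps

$$
\Lambda_{j,v}=\log K_\tau(Z^j\mid e_y)-\log K_\tau(Z^j\mid e_v),\qquad v\ne y.
$$

Let $\Lambda_*$ be the smallest gap of a parent. Put $\Lambda_0=\Lambda_{\ell,x^\ell}$ if $\ell$ was wrong and $\Lambda_0=0$ otherwise.

Suppose all gaps are nonnegative. A pattern in the support of $\mu_\ell$ that is wrong at $\ell$ is also wrong at a parent. Replacing its values on $G_\ell$ by the correct ones multiplies its likelihood by at least $e^{\Lambda_*-\Lambda_0}$. Group the terms of (2) by their values outside $G_\ell$ and use coverage:

$$
\frac{1-q^\ell(x^\ell)}{q^\ell(x^\ell)}\le\mu_0^{-1}e^{\Lambda_0-\Lambda_*}. \tag{10}
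$$

For $T\le1$, the mode is selected with probability at least its posterior mass.

First let $\Delta=\infty$. By (H2), all states in $G_\ell$ lie within $\theta_0/4$ of their codewords, except with probability $Ce^{-c/\tau}$. All gaps are then at least $\theta_0^2/(5\tau)$. Together with (10), this proves (i), and it proves (ii) when $\ell$ was correct.

Now suppose $\ell$ was wrong. By equidistance, all gaps have the same distribution function $\Psi_\tau$. In normal coordinates at $e_y$, the state divided by $\sqrt\tau$ converges in law to a standard Gaussian. Since $\theta_0<\pi$, (H2) gives

$$
\sqrt\tau\,\Big(\Lambda_{j,v}-\frac{\theta_0^2}{2\tau}\Big)\Longrightarrow\mathcal N(0,\theta_0^2).
$$

Hence $\Psi_\tau(\Lambda_0+\log\mu_0^{-1})$ converges in law to a uniform variable on $[0,1]$. The gap $\Lambda_0$ is independent of the $m\le(N-1)(V-1)$ parent gaps. A union bound conditional on $\Lambda_0$ gives

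$$
\Pr\big(\Lambda_*>\Lambda_0+\log\mu_0^{-1}\big)\ge\mathbb E\big(1-m\,\Psi_\tau(\Lambda_0+\log\mu_0^{-1})\big)_+\longrightarrow\frac1{2m}.
$$

On this event, if the gaps are nonnegative, (10) gives $q^\ell(x^\ell)>1/2$. So $\ell$ is repaired with probability at least $1/(4m)-o(1)$, and $1/(4m)>p_0$.

For finite $\Delta$, the density (1) equals the memoryless density times

$$
\frac{K_{\tau'-\tau}(\tilde y\mid z)}{K_{\tau'}(\tilde y\mid e_y)},\qquad \tau'-\tau\ge\tau(\Delta),
$$

where $\tilde y$ is the restarted state. By (H1), this factor is bounded by a constant. It tends to $1$ as $\tau\to0$ and $z\to e_y$, uniformly in $\tilde y$ and $\tau'$. The bound in (i) therefore changes by a constant factor, and the probability in (ii) changes by $o(1)$. ∎

*Proof of Theorem 3.* Number the last $B_*$ calls from $1$. A *lapse* occurs when a position becomes wrong although it and its parents were correct at the previous call. By Lemma 6(i), for small enough $c$, a lapse occurs in these calls with probability at most $\varepsilon/2$.

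Define stopping times in topological order. Let $\sigma_\ell^-$ be the maximum of $\sigma_j$ over the parents $j$ of $\ell$, or $0$ if there are none. Let $\sigma_\ell$ be the first $k>\sigma_\ell^-$ at which $\ell$ is correct, a lapse has occurred, or $k>B_*$.

Until a lapse, each position $j$ stays correct from call $\sigma_j$ onward, by induction. Lemma 6(ii) thus shows that the wait $\sigma_\ell-\sigma_\ell^-$, given the past at its start, is dominated by a geometric variable with parameter $p_0$. In particular,

$$
\mathbb E\big[(1-p_0/2)^{-(\sigma_\ell-\sigma_\ell^-)}\;\big|\;\text{past at }\sigma_\ell^-\big]\le2.
$$

Along a fixed directed path, the waits occupy successive disjoint intervals, so these bounds multiply. The time $\max_\ell\sigma_\ell$ equals the sum of the waits along some path that starts at a position without parents. There are at most $LN^D$ such paths. By Markov's inequality,

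$$
\Pr\Big(\max_\ell\sigma_\ell>B_*\Big)\le L(2N)^De^{-p_0B_*/2}\le\frac\varepsilon2.
$$

With probability at least $1-\varepsilon$, no lapse occurs and every $\sigma_\ell\le B_*$. On that event, the final call returns the exact solution. ∎
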